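# The Optimal Window for the Multi-Dimensional Mode Estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The uniform kernel mode estimator in $\Re^d$ has the same rate of convergence for every convex window, but its limit distribution depends on the shape of the window. We prove that among all windows of a given volume the ball minimizes the limiting risk, up to a factor that tends to one as $d\to\infty$. A sequence of shapes attains this bound, after a linear transformation, if and only if its minimal surface area is asymptotic to that of the ball. In every dimension, no window halves the risk of the ball, and the minimal surface area of a shape determines its best risk up to universal constants. The main tool is an inequality between the projection body of a convex set and a Fisher information ellipsoid.

KEYWORDS: Cube root asymptotics, Kernel mode estimators, Optimal kernel, Projection body, Isoperimetric inequality, Stein's method.

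## 1. INTRODUCTION

Chernoff (1964) estimated the mode of a density on the line by sliding an interval to the position where it covers the most observations. The limit distribution is that of the maximizer of a Brownian motion minus a parabola, which Groeneboom (1989) expressed through Airy functions. Kim and Pollard (1990) carried these asymptotics over to $\Re^d$. Kim (1994) let the window shrink and found the best rate for its volume. That paper worked with balls for convenience and remarked that other convex shapes would also do.

This leaves the choice of shape, on which we know of no earlier result. For smooth kernels the limit is normal, its variance is an explicit integral, and the best kernel comes from the calculus of variations (Eddy (1980)). For uniform kernels in dimension $d\ge2$ there is no such formula unless the problem splits into one-dimensional ones. Even the continuity of the limiting distribution function is recent (Cattaneo, Cox, Jansson and Nagasawa (2025)).

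The shape enters the limit through the areas of its shadows, that is, through its projection body. Known inequalities for projection bodies do not settle the question. Ball (1991) bounded all shadows from below in a suitable position, but his bound misses the Euclidean ball by a factor tending to $\sqrt e$, and the cube shows that it cannot be improved. The inequality of Petty (1971), and the proof of Petty's conjecture for $d\ge4$ by OpenAI (2026), are sharp for ellipsoids. However, they compare only volumes, which bound a Gaussian supremum only up to a constant.

In this paper we solve the shape problem sharply for large $d$, and within a factor of two for all $d$. A *window* is a convex body $K\subset\Re^d$ of volume one. Write $S(K)$ for its surface area and $B_d$ for the ball of volume one. Given independent observations $\{\xi_i\}$ from a distribution $P$ with density $p$ and mode $\theta_0$, let $\hat\theta_n$ maximize

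$$\frac1{n\alpha_n}\sum_{i=1}^n 1\{\xi_i\in\theta+\alpha_n^{1/d}K\}, \tag{1.1}$$

and let $\theta_n$ maximize the expectation of (1.1). Suppose the Hessian of $p$ at $\theta_0$ is a multiple of the identity. After a normalization that does not involve $K$, the difference $\hat\theta_n-\theta_n$ converges in distribution to a vector $Z_K$. The *risk* of the window is $R(K)=\mathbb E|Z_K|^2$. A general Hessian amounts to a linear transformation of $K$, so we define

$$R^*(K)=\inf_{|\det\Gamma|=1}\frac{R(\Gamma K)}{R(B_d)},\qquad S^*(K)=\inf_{|\det\Gamma|=1}\frac{S(\Gamma K)}{S(B_d)} .$$

We prove the following.

- $\inf_K R^*(K)\to1$ as $d\to\infty$ (Theorem 4.1).
- $R^*(K_d)\to1$ if and only if $S^*(K_d)\to1$ (Theorem 5.2).
- In every dimension $R^*(K)>1/2$, and $R^*(K)/S^*(K)^{2/3}$ lies between two positive universal constants (Theorem 4.2).

The choice matters: a cube needs more than $0.35\sqrt d$ times as many observations as a ball of the same volume. Throughout, the sample size tends to infinity before the dimension does. We do not decide whether the ball is the exact minimizer for a fixed $d\ge2$.

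Section 2 expresses the risk as an expected Gaussian maximum. Section 3 compares an arbitrary window with an ellipsoid. Sections 4 and 5 prove the main theorems. Section 6 treats $\ell_p$ windows, the bias, and non-convex windows.

## 2. WEAK CONVERGENCE AND RISK

We write $G$ for a standard normal vector in $\Re^d$, and $\|A\|$ and $\|A\|_{HS}$ for the operator and Hilbert–Schmidt norms. Outside Theorem 2.1, the positive constants $c$ and $C$ depend only on their subscripts, and never on $d$.

Call $N$ a *zonoid seminorm* if $N(t)=\int|t\cdot u|\,\mu(du)$ for some measure $\mu$. Put

$$S(N)=\int|u|\,\mu(du)=\sqrt{\pi/2}\;\mathbb EN(G),$$

and write $N\Gamma$ for $t\mapsto N(\Gamma t)$. Let $W_N$ be the continuous centered Gaussian process with $W_N(0)=0$ and $\mathbb E(W_N(s)-W_N(t))^2=N(s-t)$. For a convex body $K$ with volume $|K|$ and outer normal $\nu$, define

$$N_K(t)=\lim_{a\downarrow0}\frac{|K\triangle(K+at)|}{a|K|}=\frac1{|K|}\int_{\partial K}|t\cdot\nu| .$$

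Then $N_{\Gamma^{-1}K}=N_K\Gamma$. For a window, $S(N_K)=S(K)$, and $N_K(t)$ is $2|t|$ times the area of the shadow of $K$ on $t^\perp$. For the ball,

$$N_{B_d}(t)=b_d|t|,\qquad 2\le b_d<2\sqrt e,\qquad b_d\to2\sqrt e \tag{2.1}$$

(Alzer (2000)). Let $Z_K$ be the maximizer of $W_{N_K}(t)-|t|^2/2$. It exists and is unique by Lemmas 2.5 and 2.6 of Kim and Pollard (1990).

The next result is essentially that of Kim (1994). We give a proof by bracketing, because for $d\ge3$ the translates of a convex body need not form a VC class (Naszódi and Taschuk (2010)). Put $h=\alpha_n^{1/d}$ and $\gamma_n=(nh^{d+1})^{-1/3}$.

**Theorem 2.1 (Weak Convergence).** Let $p$ be $C^2$ near $\theta_0$, with negative definite Hessian $-V$ at $\theta_0$. Suppose its supremum outside each neighborhood of $\theta_0$ is less than $p(\theta_0)$. Maximize (1.1) over a compact neighborhood $\Theta$ of $\theta_0$. If $h\to0$ and $nh^{d+4}/\log n\to\infty$, then

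$$\gamma_n^{-1}(\hat\theta_n-\theta_n)\rightsquigarrow Z=\arg\max_t\Big\{\sqrt{p(\theta_0)}\,W_{N_K}(t)-\tfrac12t'Vt\Big\}.$$

**Proof.** Denote (1.1) by $\hat F_n(\theta)$. Its mean $F_n(\theta)=\int_Kp(\theta+hx)dx$ converges to $p$ in $C^2$ near $\theta_0$. Hence $\theta_n\to\theta_0$, and eventually $F_n(\theta_n)-F_n(\theta)\ge c|\theta-\theta_n|^2$ on $\Theta$.

As $\theta$ ranges over a ball of radius $r\le h$, the sets $\theta+hK$ stay between an inner and an outer parallel body whose probabilities differ by at most $Ch^{d-1}r$. Bernstein's inequality for these brackets, with $r=h/n$, gives $\sup|\hat F_n-F_n|=O_p(\sqrt{\log n/(nh^d)})=o_p(h^2)$. So $|\hat\theta_n-\theta_n|=o_p(h)$.

For $r\le h$, Theorem 2.14.2 of van der Vaart and Wellner (1996) gives

$$\mathbb E\sup_{|\theta-\theta_n|\le r}\big|(\hat F_n-F_n)(\theta)-(\hat F_n-F_n)(\theta_n)\big|\le C\gamma_n^{3/2}r^{1/2}.$$

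Markov's inequality on dyadic shells now yields $\hat\theta_n-\theta_n=O_p(\gamma_n)$.

The process $\gamma_n^{-2}\{\hat F_n(\theta_n+\gamma_nt)-\hat F_n(\theta_n)\}$ is a sum of independent terms bounded by $h\gamma_n\to0$. Its mean tends to $-t'Vt/2$, and the variances of its increments tend to $p(\theta_0)N_K(s-t)$. The same brackets give weak convergence on compacta, by Theorem 2.11.23 of that book. Theorem 2.7 of Kim and Pollard (1990) completes the proof. ∎

A change of variables gives

$$\mathbb E\,Z'VZ=p(\theta_0)^{2/3}(\det V)^{-1/(3d)}R(\Gamma K),\qquad \Gamma=(\det V)^{-1/(2d)}V^{1/2}.$$

The loss $t'Vt$ is, to second order, twice the drop in density from the mode. Under this loss, each result below about the ball applies to the ellipsoid shaped like the contours of $p$ near $\theta_0$.

Define

$$X_N=d^{-1/2}W_N,\qquad M(N)=\mathbb E\max_t\{X_N(t)-|t|^2/2\},\qquad m_d=M(|\cdot|).$$

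We use Dudley's entropy bound, Gaussian concentration, Anderson's inequality and the two Sudakov inequalities freely; see Ledoux and Talagrand (1991). We also use the Sudakov–Fernique inequality in this form: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected maximum (Adler and Taylor (2007), Theorem 2.2.3).

**Lemma 2.2.** (i) Let $X$ be a continuous centered Gaussian process with $X(0)=0$ and $\mathbb E(X(s)-X(t))^2\le L(|s-t|+|s-t|^2)/d$. Then $\mathbb E\max\{X(t)-|t|^2/2\}\le C_L$. There is a radius $\rho_L\ge1$ such that restricting to $|t|\le\rho_L$ lowers this expectation by at most $C_L/d$.

(ii) $M(aN)=a^{2/3}M(N)$ for $a>0$, and $R(K)=\frac23d^{2/3}M(N_K)$.

(iii) If $N_1\le N_2$ then $M(N_1)\le M(N_2)$. If $\|\Gamma\|\le1$ then $M(N\Gamma)\le M(N)$.

(iv) Each zonoid norm satisfies $N(t)\le|Dt|$ for a positive definite $D$ with $\|D\|_{HS}=S(N)$.

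**Proof.** (i) For $r\ge1$, Dudley's bound gives $\mathbb E\max_{|t|\le r}X\le C_Lr$, and the variances on this ball are at most $2Lr^2/d$. For large $r$, concentration gives $\mathbb E(\max_{|t|\le r}X-r^2/8)^+\le C_Lre^{-c_Lr^2d}$. Sum over dyadic shells $r/2\le|t|\le r$.

(ii) Brownian scaling gives the first claim. It also shows that $\Psi(b)=\mathbb E\max\{W_{N_K}(t)-b|t|^2/2\}$ equals $b^{-1/3}d^{2/3}M(N_K)$. Evaluating at $Z_K$ gives $\Psi(b)\ge\Psi(1)-\frac12(b-1)R(K)$ for all $b>0$. Therefore $R(K)=-2\Psi'(1)$.

(iii) The first claim is Sudakov–Fernique. For the second, $X_N(\Gamma t)-|t|^2/2\le X_N(\Gamma t)-|\Gamma t|^2/2$.

(iv) Take $D^2=S(N)\int uu'|u|^{-1}\mu(du)$ and apply the Cauchy–Schwarz inequality. ∎

Ellipsoids can be handled by splitting the coordinates into independent blocks, in the spirit of Guerra and Toninelli (2002).

**Lemma 2.3 (Ellipsoids).** For positive definite $A$ and $1\le k\le d$,

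$$M(|A\cdot|)\ge m_k\Big(\frac1d\operatorname{tr}A^{2/3}-\frac{k-1}d\|A\|^{2/3}\Big).$$

Consequently $m_d\to m=\sup_km_k<\infty$.

**Proof.** Take $A$ diagonal, with entries $a_1\ge\dots\ge a_d$. Let $t_{(j)}$, $j\le\lfloor d/k\rfloor$, be the successive blocks of $k$ coordinates. By Cauchy–Schwarz,

$$|At|\ge\sqrt{k/d}\,\sum_ja_{jk}|t_{(j)}| .$$

The process belonging to the right side is a sum of independent processes, one for each block. By scaling, block $j$ contributes $m_k(k/d)a_{jk}^{2/3}$ to $M$. Now use $k\sum_ja_{jk}^{2/3}\ge\sum_{i\ge k}a_i^{2/3}$.

With $A=I$ we get $\liminf m_d\ge m_k$ for each $k$. Lemma 2.2(i) bounds the $m_k$. ∎

## 3. COMPARISON WITH AN ELLIPSOID

We would like to have $N_K(t)\ge|At|$ with $(\det A)^{1/d}$ near $2\sqrt e$. This is false for the cube. The next lemma shows that it is enough to have it up to a seminorm that is small on average.

**Lemma 3.1 (Comparison).** Let $X_1,X_2$ be continuous centered Gaussian processes on a compact set $T\subset\{|t|\le L\}$, with increment variances $v_1,v_2$. Let $\Delta$ be a seminorm with $\mathbb E\Delta(G)\le\kappa\sqrt d$, where $0<\kappa\le1$. Suppose

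$$v_1(s,t)\le L|s-t|/d,\qquad v_1(s,t)\le v_2(s,t)+\Delta(s-t)/d .$$

Then for each continuous $f$,

$$\mathbb E\max_T(X_1+f)\le\mathbb E\max_T(X_2+f)+C_L\kappa^{1/4}.$$

In particular, if $N_1\le L|\cdot|$ and $N_1\le N_2+\Delta$, then

$$M(N_1)\le M(N_2)+C_L(\kappa^{1/4}+1/d). \tag{3.1}$$

**Proof.** Cover $T$ by at most $(C_L/\kappa)^d$ compact subsets of diameter at most $\kappa$. Let $T'$ consist of one maximizer of $f$ from each. By Dudley's bound, passing from $T$ to $T'$ lowers $\mathbb E\max(X_1+f)$ by at most $C_L\sqrt{\kappa\log(2/\kappa)}$.

The dual Sudakov inequality covers the unit Euclidean ball by at most $\exp\{C(\mathbb E\Delta(G)/a)^2\}$ translates of $\{\Delta\le a\}$. Hence $T'$ splits into at most $\exp(C_L\kappa^{2/3}d)$ classes of $\Delta$-diameter at most $2\kappa^{2/3}$.

We may assume that $X_1$ vanishes at a point of $T$. The maximum over each class is then subgaussian about its mean, with variance parameter $2L^2/d$. So the expected maximum over $T'$ exceeds the largest expected class maximum by at most $C_L\kappa^{1/3}$.

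Within a class, Sudakov–Fernique lets us replace $X_1(t)$ by $X_2(t)+\kappa^{1/3}d^{-1/2}g_t$, with independent standard normal $g_t$. The added term has expected maximum at most $C_L\kappa^{1/3}\sqrt{\log(2/\kappa)}$. The three errors total at most $C_L\kappa^{1/4}$. Lemma 2.2(i) then gives (3.1). ∎

A heuristic suggests which ellipsoid to use. For a smooth density with score $Y$, the analogue of $N_K(t)$ is $\mathbb E|t\cdot Y|$. If $t\cdot Y$ were normal, this would equal $\sqrt{2/\pi}\,|J^{1/2}t|$, where $J$ is the Fisher information matrix. Stam's inequality says that

$$(\det J)^{1/d}\ge2\pi e\,\exp(-2\mathcal H/d), \tag{3.2}$$

where $\mathcal H$ is the differential entropy (see Dembo, Cover and Thomas (1991)). The uniform distribution on a window has entropy zero, and $\sqrt{2/\pi}\sqrt{2\pi e}=2\sqrt e$ is the constant in (2.1).

To make this rigorous we must bound the error of the normal approximation by a seminorm. The proof borrows three devices: the Hessian of the potential as a Stein kernel (Fathi (2019)), a Poincaré inequality applied to a Stein kernel (Chatterjee (2009)), and Gaussian localization (Eldan (2013)).

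Let $\zeta$ be uniform on $K$. Let $q$ be the density of $\zeta_\epsilon=\zeta+\sqrt\epsilon\,G_1$, with $G_1$ an independent copy of $G$, and put $N_\epsilon(t)=\int|t\cdot\nabla q|$. If $\varphi_\epsilon$ is the $N(0,\epsilon I)$ density, then

$$\nabla q(x)=-\frac1{|K|}\int_{\partial K}\nu(z)\varphi_\epsilon(x-z)\,dz,\qquad\text{so that}\qquad N_\epsilon\le N_K. \tag{3.3}$$

**Theorem 3.2 (Fisher Ellipsoid).** For each convex body $K$ and $0<\epsilon\le1$ there are positive definite matrices $A,\bar A$ and a seminorm $\Delta$ such that

$$|At|-\Delta(t)\le N_\epsilon(t)\le|\bar At|+\Delta(t)\quad\text{for all }t,$$

and

(i) $\mathbb E\Delta(G)\le C_\epsilon d^{2/5}$ and $\|A\|\le C_\epsilon$;

(ii) $(\det A)^{1/d}\ge2\sqrt e\,|K|^{-1/d}\exp\{-\sqrt{2\epsilon/d}\;S(N_K)\}$;

(iii) $\|\bar A\|_{HS}\le\mathbb EN_\epsilon(G)+C_\epsilon d^{2/5}$.

**Proof.** We use the inequality of Brascamp and Lieb (1976): if a density is $e^{-\eta|x|^2/2}$ times a log-concave function, then $\operatorname{Var}f\le\eta^{-1}\mathbb E|\nabla f|^2$.

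*Step 1: smoothness.* Let $U=-\log q$. Then $\nabla^2U(x)=\epsilon^{-1}I-\epsilon^{-2}\operatorname{Cov}(\zeta\mid\zeta_\epsilon=x)$. The conditional distribution satisfies the Brascamp–Lieb inequality with $\eta=1/\epsilon$, so $0\preceq\nabla^2U\preceq\epsilon^{-1}I$.

Let $\bar\zeta$ be $\zeta$ centered under this conditional distribution. For a matrix $B$ and a unit vector $u$, the derivative of $\operatorname{tr}(B\nabla^2U)$ along $u$ is $-\epsilon^{-3}\operatorname{Cov}(u\cdot\bar\zeta,\bar\zeta'B\bar\zeta)$. The two variances are at most $\epsilon$ and $4\epsilon^2\|B\|_{HS}^2$. Hence

$$|\nabla\operatorname{tr}(B\nabla^2U)|\le2\epsilon^{-3/2}\|B\|_{HS}. \tag{3.4}$$

*Step 2: entropy.* Put $Y=\nabla U(\zeta_\epsilon)$, so that $N_\epsilon(t)=\mathbb E|t\cdot Y|$. Integration by parts gives

$$\mathbb E\,(t\cdot Y)f(t\cdot Y)=\mathbb E\;t'\nabla^2U(\zeta_\epsilon)t\;f'(t\cdot Y). \tag{3.5}$$

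With $f(y)=y|y|$ we get $\mathbb E|Y_i|^3\le2\epsilon^{-1}\mathbb E|Y_i|$. By Cauchy–Schwarz, $\mathbb EY_i^2\le\sqrt{2/\epsilon}\,N_K(e_i)$. Summing over $i$ gives $\mathbb E|Y|^2\le\sqrt{2d/\epsilon}\,S(N_K)$. De Bruijn's identity $\frac{d}{d\epsilon}\mathcal H(\zeta_\epsilon)=\frac12\mathbb E|Y|^2$ now yields

$$\mathcal H(\zeta_\epsilon)\le\log|K|+\sqrt{2\epsilon d}\;S(N_K). \tag{3.6}$$

*Step 3: normal approximation.* Let $\eta=d^{-1/5}$ and $\omega=\zeta_\epsilon+\eta^{-1/2}G_2$, with $G_2$ a further independent copy of $G$. Write $\mathbb E_\omega$ for expectation given $\omega$. The conditional density of $\zeta_\epsilon$ is proportional to $\exp\{-U(x)-\eta|x-\omega|^2/2\}$. At $\zeta_\epsilon$, this potential has gradient and Hessian

$$\tilde Y=Y-\sqrt\eta\,G_2,\qquad\tau=\nabla^2U(\zeta_\epsilon)+\eta I .$$

The conditional Fisher information is $J_\omega=\mathbb E_\omega\tau$, and $\eta I\preceq J_\omega\preceq2\epsilon^{-1}I$. Put $A_\omega=\sqrt{2/\pi}\,J_\omega^{1/2}$ and $\bar\tau=\tau-J_\omega$.

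Fix $t\ne0$ and let $\sigma^2=t'J_\omega t\ge\eta|t|^2$. Stein's equation $\sigma^2f'(y)-yf(y)=|y|-\sigma\sqrt{2/\pi}$ has a solution with $|f'|\le1/\sigma$ (Chen, Goldstein and Shao (2011), Lemma 2.4). The conditional version of (3.5) gives

$$\Big|\mathbb E_\omega|t\cdot\tilde Y|-|A_\omega t|\Big|\le\frac{\mathbb E_\omega|t'\bar\tau t|}\sigma\le\frac{\Delta_\omega(t)}{\sqrt\eta},\qquad\Delta_\omega(t)=\sup_{|u|=1}\big(\mathbb E_\omega(u'\bar\tau t)^2\big)^{1/2}.$$

The function $\Delta_\omega$ is a seminorm. Averaging over $\omega$,

$$\Big|N_\epsilon(t)-\mathbb E|A_\omega t|\Big|\le\Delta(t):=\eta^{-1/2}\,\mathbb E\Delta_\omega(t)+\sqrt\eta\,|t|. \tag{3.7}$$

*Step 4: size of the error.* Let $\bar\tau_1,\bar\tau_2$ be conditionally independent copies of $\bar\tau$. Bounding an operator norm by a Hilbert–Schmidt norm,

$$\Delta_\omega(t)^4=\|\mathbb E_\omega\bar\tau tt'\bar\tau\|^2\le\mathbb E_\omega(t'\bar\tau_1\bar\tau_2t)^2 .$$

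For any matrix $B$ we have $\mathbb E(G'BG)^2\le(\operatorname{tr}B)^2+2\|B\|_{HS}^2$. Since $\|\bar\tau\|\le1/\epsilon$, we have $\|\bar\tau_1\bar\tau_2\|_{HS}^2\le d\epsilon^{-4}$. Given $\omega$ and $\bar\tau_1$, the variable $\operatorname{tr}(\bar\tau_1\bar\tau_2)$ is centered. By Brascamp–Lieb and (3.4), its variance is at most

$$4\eta^{-1}\epsilon^{-3}\|\bar\tau_1\|_{HS}^2\le4d\,\eta^{-1}\epsilon^{-5}.$$

So the mean of $\Delta_\omega(G)^4$ over $G$ is at most $C_\epsilon d/\eta$. It follows that $\mathbb E\Delta(G)\le C_\epsilon d^{1/4}\eta^{-3/4}+\sqrt{\eta d}\le C_\epsilon d^{2/5}$.

*Step 5: the two ellipsoids.* Put $A=\mathbb EA_\omega$ and $\bar A^2=\mathbb E\|A_\omega\|_{HS}\cdot\mathbb E(A_\omega^2/\|A_\omega\|_{HS})$. The Jensen and Cauchy–Schwarz inequalities give $|At|\le\mathbb E|A_\omega t|\le|\bar At|$. With (3.7), this proves the main display and (i).

Concavity of $\log\det$ and (3.2) give

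$$\log\det A\ge d\log(2\sqrt e)-\mathcal H(\zeta_\epsilon\mid\omega).$$

Conditioning lowers entropy, so (3.6) gives (ii).

Finally, $\|\bar A\|_{HS}=\mathbb E\|A_\omega\|_{HS}$. Every matrix satisfies $\|B\|_{HS}\le\mathbb E|BG|+\|B\|$, because $\operatorname{Var}|BG|\le\|B\|^2$. So (3.7) gives (iii). ∎

Part (ii) is useful when the surface area is $O(\sqrt d)$. The next lemma shows that a window of small risk can be brought to this form with little change in $|K|^{1/d}$.

**Lemma 3.3 (Regularization).** Let $N$ be a zonoid norm with $M(N)\le3m$.

(i) The Euclidean ball of radius $r$ is covered by at most $\exp(Crd/a)$ translates of $\{N\le a\}$.

(ii) For $0<\kappa\le1$ there is a matrix $\Gamma$ with $\|\Gamma\|\le1$, $|\det\Gamma|\ge e^{-\kappa d}$ and $N\Gamma\le L_\kappa|\cdot|$, where $L_\kappa$ depends only on $\kappa$.

**Proof.** We have $\mathbb E\max_{|t|\le1}W_N\le(3m+\frac12)\sqrt d$. Sudakov's inequality and homogeneity give (i).

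For $\lambda\ge2$ let $Q=\{N\le\lambda^2\sqrt d\}$. Apply (i) with $r=\lambda\sqrt d$, followed by Anderson's inequality, to get

$$\mathbb P\{G\in Q\}\ge(1-\lambda^{-2})e^{-Cd/\lambda}\ge e^{-(C+1)d/\lambda}.$$

Let $G_Q$ be $G$ conditioned on $Q$. It is symmetric and log-concave, and its covariance satisfies $\Sigma\preceq I$ by Brascamp–Lieb. Its relative entropy with respect to $G$ is $-\log\mathbb P\{G\in Q\}$. The normal distribution maximizes entropy for a given covariance, so the eigenvalues $e^{-x_i}$ of $\Sigma$ satisfy

$$\frac1d\sum_i(e^{-x_i}-1+x_i)\le\frac C\lambda .$$

By Jensen's inequality, we can choose $\lambda$, depending only on $\kappa$, so that $\det\Sigma\ge e^{-\kappa d}$.

The $L_1$ and $L_2$ norms of a log-concave variable are comparable, so $|\Sigma^{1/2}u|\le C\,\mathbb E|u\cdot G_Q|$. Integrating against $\mu$,

$$S(N\Sigma^{1/2})\le C\,\mathbb EN(G_Q)\le C\lambda^2\sqrt d .$$

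Let $D$ be the matrix that Lemma 2.2(iv) gives for $N\Sigma^{1/2}$, and put $\Gamma=\Sigma^{1/2}(I+D^2/L^2)^{-1/2}$. Then $\|\Gamma\|\le1$ and $N\Gamma\le L|\cdot|$. Also

$$\log\det\Gamma\ge-\frac{\kappa d}2-\frac{\|D\|_{HS}^2}{2L^2},$$

which is at least $-\kappa d$ for a suitable $L=L_\kappa$. ∎

## 4. OPTIMAL WINDOW

**Theorem 4.1 (Optimality of the Ball).** With the infimum taken over all windows in $\Re^d$,

$$\lim_{d\to\infty}\;\inf_K\frac{R(K)}{R(B_d)}=1 .$$

**Proof.** By (2.1), $M(N_{B_d})\le(4e)^{1/3}m<3m$. So it is enough to consider sequences $K=K_d$ with $M(N_K)\le3m$. Put $N=N_K/(2\sqrt e)$. By Lemmas 2.2 and 2.3,

$$R(K)/R(B_d)=(1+o(1))\,M(N)/m .$$

Fix $0<\kappa\le1$ and take $\Gamma$ from Lemma 3.3, applied to $N_K$. The body $\Gamma^{-1}K$ has volume at most $e^{\kappa d}$, and its norm $N_K\Gamma$ satisfies $S(N_K\Gamma)\le L_\kappa\sqrt{\pi d/2}$. Apply Theorem 3.2 to this body, with $\epsilon$ so small that $L_\kappa\sqrt{\pi\epsilon}\le\kappa$. Using (3.3) and dividing by $2\sqrt e$, we obtain $A$ and $\Delta$ with

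$$|At|\le N(\Gamma t)+\Delta(t),\qquad\det A\ge e^{-2\kappa d},\qquad\|A\|\le C_\kappa,\qquad\mathbb E\Delta(G)\le C_\kappa d^{2/5}. \tag{4.1}$$

Now use Lemma 2.2(iii), then (3.1), then Lemma 2.3 with $k=\lceil\sqrt d\,\rceil$:

$$M(N)\ge M(N\Gamma)\ge M(|A\cdot|)-o(1)\ge\frac md\operatorname{tr}A^{2/3}-o(1). \tag{4.2}$$

By the inequality of arithmetic and geometric means, the right side is at least $me^{-4\kappa/3}-o(1)$. Since $\kappa$ is arbitrary, $\liminf R(K)/R(B_d)\ge1$. The choice $K=B_d$ gives the opposite bound. ∎

**Theorem 4.2 (Fixed Dimension).** For every $d$ and every window $K$ in $\Re^d$,

$$R^*(K)>\tfrac12\qquad\text{and}\qquad c\,S^*(K)^{2/3}\le R^*(K)\le(\pi/2)^{1/3}S^*(K)^{2/3}.$$

**Proof.** Note that $2\sqrt d\le S(B_d)\le b_d\sqrt{\pi d/2}$.

For the upper bound, take $D$ from Lemma 2.2(iv) and put $\Gamma=(\det D)^{1/d}D^{-1}$. Then $N_K\Gamma\le d^{-1/2}S(K)|\cdot|$. Hence

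$$R^*(K)\le\Big(\frac{S(K)}{b_d\sqrt d}\Big)^{2/3}\le(\pi/2)^{1/3}\Big(\frac{S(K)}{S(B_d)}\Big)^{2/3}.$$

Minimize over volume-preserving linear images of $K$.

For the lower bound, apply Lemma 3.3(ii) with $\kappa=1$ to $(m/M(N_K))^{3/2}N_K$, and rescale $\Gamma$ to have $|\det\Gamma|=1$. This gives an image of $K$ with surface area at most $C\sqrt d\,M(N_K)^{3/2}$. So $M(N_K)\ge c\,S^*(K)^{2/3}$. The same holds for all volume-preserving images of $K$, while $M(N_{B_d})\le3m$.

For the constant $1/2$ we combine Lemma 2.3 with three published results.

First, every convex body has an affine image of volume one whose shadows all have area at least one (Ball (1991)). Thus $N_K\ge|A\cdot|$ with $\det A=2^d$. Lemma 2.3 with $k=1$ gives $M(N_K)\ge2^{2/3}m_1$. By (2.1),

$$R^*(K)\ge e^{-1/3}m_1/m .$$

Second, $m_1=0.99619\ldots$ (Janson, Louchard and Martin-Löf (2010)).

Third, let $\chi$ be a polynomial with nonnegative coefficients and $\chi(0)=0$. Let $H$ be the centered Gaussian process on the unit sphere with covariance $\chi(s\cdot t)$. Then

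$$d^{-1/2}\,\mathbb E\max H\to\frac12\min_\phi\Big\{\chi'(0)\phi(0)+\int_0^1\big(\chi''\phi+1/\phi\big)\Big\},$$

where $\phi$ ranges over continuous, nonnegative, nonincreasing concave functions (Chen and Sen (2017); Jagannath and Tobasco (2017), formula (1.2.3)).

For $\chi(x)=(1-\sqrt{1-x})/\sqrt2$, the process $H$ has the increments of $W_{|\cdot|}$. Apply the formula to the Taylor polynomials of this $\chi$, with trial function $\phi(x)=\chi''(\max(x,2/3))^{-1/2}$. The remainder process has increment variances at most $|s-t|$, and its variance tends to zero with the degree. Dudley's bound therefore makes it negligible. Since $\chi'(2/3)=\frac23\chi''(2/3)$, we obtain

$$\limsup_d\;\mathbb E\max_{|t|=1}X_{|\cdot|}(t)\le\tfrac23\sqrt{\chi''(2/3)}+\int_{2/3}^1\sqrt{\chi''}=(27/2)^{1/4}.$$

Lemma 2.2(i) and Dudley's bound reduce the maximum over $\Re^d$ to finitely many spheres, with arbitrarily small error. On each sphere the maximum concentrates. So, by scaling,

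$$m\le\max_{r>0}\big\{(27/2)^{1/4}\sqrt r-r^2/2\big\}=9\cdot2^{-8/3}=1.41741\ldots \tag{4.3}$$

Hence $R^*(K)>0.503$. ∎

## 5. EFFICIENT WINDOWS

We now determine which windows attain the bound of Theorem 4.1. Excess surface area makes $N_K$ too large in most directions, but the Sudakov–Fernique inequality needs all directions. The next lemma bridges this gap. Its idea is that the near-maximizers of the Euclidean process form a small, randomly oriented set, whose long differences avoid the exceptional directions.

**Lemma 5.1 (Strict Comparison).** For $\delta,\vartheta\in(0,1)$ there exist $\kappa_1,c_1>0$ such that the following holds for all large $d$. Let $N$ be a zonoid norm, and suppose:

(i) $|t|\le N(t)+\Delta(t)$ for all $t$, where $\Delta$ is a seminorm with $\mathbb E\Delta(G)\le\kappa_1\sqrt d$;

(ii) a uniform unit vector lies within distance $\vartheta$ of $\Omega=\{|u|=1:N(u)\le1+\delta\}$ with probability at most $e^{-\vartheta d}$.

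Then $M(N)\ge m+c_1$.

**Proof.** If $X$ is centered with stationary increments, completing the square gives

$$\mathbb E\max_t\{X(t)+g\cdot t-|t|^2/2\}=\mathbb E\max_t\{X(t)-|t|^2/2\}+|g|^2/2 . \tag{5.1}$$

Let $\mathcal B=\{|t|\le\rho_1\}$, with $\rho_1$ from Lemma 2.2(i). Put $\beta=\delta/(2\rho_1)$ and $r=1/(4m)$. We shall choose small constants $\eta$, $\lambda$ and $\kappa_1$, in that order. Let $X_0,X_1$ be copies of $X_{|\cdot|}$, with $X_0,X_1,X_N,G$ independent. Define

$$F(t)=\sqrt{1-\lambda}\,X_0(t)-|t|^2/2,\qquad X'(t)=\sqrt{1-\beta r}\,X_1(t)+\sqrt{\beta/d}\;G\cdot t,$$

$$T=\{t\in\mathcal B:F(t)\ge\max_{\mathcal B}F-\eta\}.$$

By (5.1) and scaling,

$$\mathbb E\max_t(F+\sqrt\lambda X')=m_d(1-\lambda\beta r)^{2/3}+\lambda\beta/2\ge m_d+\lambda\beta/4 . \tag{5.2}$$

We first show that $T$ is small. With $\mathbb E_G$ denoting expectation over $G$ alone,

$$\sqrt{\eta/d}\;\mathbb E_G\max_TG\cdot t\le\eta+\mathbb E_G\max_{\mathcal B}\big(F+\sqrt{\eta/d}\;G\cdot t\big)-\max_{\mathcal B}F .$$

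By (5.1), Lemma 2.2(i) and concentration, the right side is $3\eta/2+o_p(1)$. So, with probability tending to one, $\mathbb E_G\max_TG\cdot t\le2\sqrt{\eta d}$. Sudakov's inequality then gives a $(\vartheta r/4)$-net of $T$ with at most $\exp(C\eta d/\vartheta^2)$ points. Choose $\eta$ so that this is at most $e^{\vartheta d/3}$.

Rotate $T$ and its net by an independent uniform rotation. This does not change the distribution of $T$. By (ii) and a union bound, with probability tending to one no normalized difference of net points lies within $\vartheta$ of $\Omega$. If $s,t\in T$ and $|s-t|\ge r$, then the direction of $s-t$ is within $\vartheta$ of such a normalized difference. Hence the event

$$\mathcal E=\big\{N(x)\ge(1+\delta)|x|\ \text{ for all }x\in T-T\text{ with }|x|\ge r\big\},$$

which depends only on $X_0$, has probability tending to one. On $\mathcal E$,

$$(1-\beta r)|x|+\beta|x|^2\le N(x)+\Delta(x)\quad\text{for all }x\in T-T. \tag{5.3}$$

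Indeed, for $|x|\le r$ the left side is at most $|x|$, and (i) applies. For $r\le|x|\le2\rho_1$ it is at most $(1+\delta)|x|$.

With probability tending to one, $\max_{\mathcal B}|X'|\le C$. Choose $\lambda$ with $2C\sqrt\lambda\le\eta$. Then the maximum of $F+\sqrt\lambda X'$ over $\mathcal B$ is attained in $T$, with probability tending to one. Its maxima over $\mathcal B$ and over $T$ are bounded in $L_2$. So (5.2) and Lemma 2.2(i) give

$$m_d+\lambda\beta/4\le\mathbb E\Big[1_{\mathcal E}\max_T(F+\sqrt\lambda X')\Big]+o(1).$$

Condition on $X_0$. By (5.3) and Lemma 3.1, we may replace $X'$ by $X_N$ at a cost of $C\kappa_1^{1/4}$. Next enlarge $T$ to $\mathcal B$. The maximum is then nonnegative, so the indicator can be dropped.

Finally condition on $X_N$. By (i) and Lemma 3.1, we may replace $X_0$ by an independent copy $\tilde X_N$ of $X_N$, at the same cost. Since $\sqrt{1-\lambda}\,\tilde X_N+\sqrt\lambda X_N$ is distributed as $X_N$,

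$$m_d+\lambda\beta/4\le M(N)+C\kappa_1^{1/4}+o(1).$$

Take $\kappa_1$ small and recall that $m_d\to m$. ∎

**Theorem 5.2 (Characterization of Efficiency).** For windows $K_d\subset\Re^d$,

$$R^*(K_d)\to1\quad\text{if and only if}\quad S^*(K_d)\to1 .$$

**Proof.** Write $K=K_d$. Recall that $\sqrt{2/\pi}\,S(B_d)\sim2\sqrt{ed}$.

*Sufficiency.* After a linear map we may assume $S(K)\sim S(B_d)$, so that $\mathbb EN_K(G)\sim2\sqrt{ed}$. Fix $\epsilon$ and apply Theorem 3.2. For large $d$,

$$\mathbb EN_\epsilon(G)\ge\|A\|_{HS}-o(\sqrt d)\ge\sqrt d\,(\det A)^{1/d}-o(\sqrt d)\ge(1-C\sqrt\epsilon)\,2\sqrt{ed}.$$

Hence $S(K)-S(N_\epsilon)\le C\sqrt{\epsilon d}$.

Consider the measure $\Pi(dz,dx)=\varphi_\epsilon(x-z)\,dz\,dx$ on $\partial K\times\Re^d$, which has mass $S(K)$. Let $\bar\nu(x)$ be the conditional mean of $\nu(z)$ given $x$. By (3.3), $N_\epsilon(t)=\int|t\cdot\bar\nu|\,d\Pi$. So $N_K\le N_\epsilon+N'$, where $N'(t)=\int|t\cdot(\nu-\bar\nu)|\,d\Pi$. By Cauchy–Schwarz,

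$$S(N')^2\le S(K)\int(1-|\bar\nu|^2)\,d\Pi\le2S(K)\big(S(K)-S(N_\epsilon)\big)\le C\sqrt\epsilon\,d .$$

Thus $N_K\le|\bar A\cdot|+\Delta'$, where $\Delta'=\Delta+N'$ has $\mathbb E\Delta'(G)\le C\epsilon^{1/4}\sqrt d$ for large $d$. Also $\|\bar A\|_{HS}^2\le(4e+o(1))d$.

Take $D$ from Lemma 2.2(iv) for $N_K$. Fix $\delta\in(0,1)$ and put $\tilde A=(\bar A^2+\delta D^2+\delta I)^{1/2}$. Then

$$N_K\tilde A^{-1}\le\delta^{-1/2}|\cdot|,\qquad N_K\tilde A^{-1}\le|\cdot|+\Delta'\tilde A^{-1},\qquad\mathbb E\Delta'(\tilde A^{-1}G)\le\delta^{-1/2}\,\mathbb E\Delta'(G).$$

For small $\epsilon$, (3.1) gives $M(N_K\tilde A^{-1})\le m+C_\delta\epsilon^{1/16}+o(1)$. Moreover $(\det\tilde A)^{2/d}\le d^{-1}\operatorname{tr}\tilde A^2\le4e+C\delta+o(1)$. Rescaling $\tilde A$ to determinant one,

$$\limsup R^*(K)\le(1+C\delta)^{1/3}\big(1+C_\delta\epsilon^{1/16}\big).$$

Let $\epsilon\to0$ and then $\delta\to0$. Theorem 4.1 supplies the lower limit.

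*Necessity.* After a linear map we may assume $R(K)/R(B_d)\to1$. Then $N=N_K/(2\sqrt e)$ has $M(N)\to m$. The isoperimetric inequality gives $S^*(K)\ge1$. Suppose that $S^*(K)\ge1+4\delta$ along a subsequence, where $0<\delta<1$. Then, uniformly over invertible $B$,

$$\mathbb EN(BG)\ge(1+4\delta-o(1))\,|\det B|^{1/d}\sqrt d . \tag{5.4}$$

Fix $\kappa_0\in(0,1]$ with $(1+4\delta)e^{-2\kappa_0}>1+3\delta$. For $\kappa\le\kappa_0$ take $\Gamma,A,\Delta$ as in (4.1). We check the two conditions of Lemma 5.1 for $\tilde N=N\Gamma$.

For condition (i), let $a_i$ be the eigenvalues of $A$. By (4.1) and (4.2),

$$\frac1d\sum_i\big(a_i^{2/3}-1-\log a_i^{2/3}\big)\le\frac43\kappa+o(1).$$

Each summand is nonnegative, and is at least $\frac29(1-a_i)^2$ when $a_i\le1$. So $\|(I-A)^+\|_{HS}^2\le7\kappa d$ eventually. Since $|t|\le|At|+|(I-A)^+t|$, condition (i) holds with $3\sqrt\kappa$ in place of $\kappa_1$.

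For condition (ii), apply Lemma 3.3(ii) to $\tilde N$ with parameter $\kappa_0$. This gives a contraction $\Gamma_0$ with $\tilde N\Gamma_0\le L_0|\cdot|$, where $L_0=L_{\kappa_0}$. By (5.4), $\mathbb E\tilde N(\Gamma_0G)\ge(1+3\delta)\sqrt d$ eventually. Let $Q=\{\tilde N\le(1+2\delta)\sqrt d\}$. Anderson's inequality and concentration give

$$\sup_x\mathbb P\{G\in x+Q\}\le\mathbb P\{\Gamma_0G\in Q\}\le\exp\{-\delta^2d/(2L_0^2)\}.$$

Suppose $|G|\le\sqrt d$ and $G/|G|$ is within $\vartheta$ of the set $\Omega$ defined by $\tilde N$. Then $G$ is within $\vartheta\sqrt d$ of $\{\tilde N\le(1+\delta)\sqrt d\}$. By Lemma 3.3(i), it lies in one of at most $\exp(C\vartheta d/\delta)$ fixed translates of $Q$.

The event $|G|\le\sqrt d$ has probability at least $1/2$ and is independent of $G/|G|$. So the probability in condition (ii) is at most

$$2\exp\{C\vartheta d/\delta-\delta^2d/(2L_0^2)\}.$$

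This is eventually below $e^{-\vartheta d}$, for some $\vartheta>0$ that depends on $\delta$ but not on $\kappa$.

Take $\kappa_1,c_1$ from Lemma 5.1 for these $\delta$ and $\vartheta$, and choose $\kappa\le\kappa_0$ with $3\sqrt\kappa\le\kappa_1$. Then $M(N)\ge M(\tilde N)\ge m+c_1$ eventually along the subsequence. This contradicts $M(N)\to m$. ∎

## 6. APPLICATION

At a fixed volume $\alpha_n$, the variance term is proportional to $n^{-2/3}R(K)$. So $(R(K)/R(B_d))^{3/2}$ is the ratio of the sample sizes at which $K$ and the ball have the same precision.

**Example 6.1 (Cubes and $\ell_p$ balls).** For the unit cube, $N_K(t)=2\sum|t_i|$. The coordinates of $Z_K$ are independent, and

$$R(K)=\tfrac23\,2^{2/3}m_1d=(1.054\ldots)\,d .$$

By (2.1) and (4.3), $R(B_d)\le\frac32e^{1/3}d^{2/3}$. The sample size ratio therefore exceeds $0.35\sqrt d$.

Now let $K$ be the $\ell_p$ ball of volume one, with $1\le p<\infty$ fixed. Let $f(x)\propto e^{-|x|^p}$ be a density on the line, with Fisher information $I_f$ and entropy $\mathcal H_f$. The level sets of the product density $q=f^{\otimes d}$ are dilates of $K$. The coarea formula and Stirling's formula give

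$$\mathbb E\Big|\sum_it_iY_i\Big|=N_K(t)\int_0^\infty|\{q>u\}|^{1-1/d}du=\big(e^{-\mathcal H_f}+o(1)\big)N_K(t),$$

where the $Y_i$ are independent copies of the score of $f$. By the $L_1$ Berry–Esseen bound (Chen, Goldstein and Shao (2011), Corollary 4.2), the left side differs from $\sqrt{2I_f/\pi}\,|t|$ by at most $C_p\max|t_i|$. This seminorm has Gaussian mean $O(\sqrt{\log d})$. Applying (3.1) in both directions,

$$\Big(\frac{R(K)}{R(B_d)}\Big)^3\to\frac{I_f\,e^{2\mathcal H_f}}{2\pi e}=\frac2\pi\,\Gamma(1/p)\,\Gamma(2-1/p)\,e^{2/p-1},$$

where $\Gamma(\cdot)$ is the gamma function. For $p=1$ the sample size ratio tends to $\sqrt{2e/\pi}=1.315\ldots$

Efficient windows need not be smooth or ellipsoidal. The cylinder $B_{d-1}\times[0,1]$ has surface area $S(B_{d-1})+2$, so $R^*\to1$ by Theorem 5.2.

**Example 6.2 (Bias and bandwidth).** Return to the setting of Theorem 2.1, with $V=I$ and a density that is $C^3$ near $\theta_0$. Let $\mathsf T$ be its tensor of third derivatives at $\theta_0$. Center $K$ at its centroid and put $\Sigma_K=\int_Kxx'dx$. A Taylor expansion gives

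$$\theta_n-\theta_0=\tfrac12h^2\,\mathsf T\Sigma_K+o(h^2),\qquad(\mathsf T\Sigma)_i=\sum_{j,k}\mathsf T_{ijk}\Sigma_{jk}.$$

Take $h=an^{-1/(d+7)}$, which is the optimal rate of Kim (1994). Since $Z_K$ is symmetric, the limit distribution of $n^{2/(d+7)}(\hat\theta_n-\theta_0)$ has second moment

$$a^{-2(d+1)/3}\,p(\theta_0)^{2/3}R(K)+\tfrac14a^4|\mathsf T\Sigma_K|^2 .$$

Let $b(\Sigma)$ be the supremum of $|\mathsf T\Sigma|^2$ over a bounded, rotation-invariant class of tensors. This function is convex, rotation-invariant and homogeneous of degree two. The ball minimizes $\operatorname{tr}\Sigma_K$, so

$$b(\Sigma_K)\ge b\big(d^{-1}(\operatorname{tr}\Sigma_K)I\big)\ge b(\Sigma_{B_d}).$$

Thus the ball also has the smallest worst-case bias. Theorem 4.1 and the bound $1/2$ of Theorem 4.2 therefore hold for the worst-case limiting mean square error, even when each window uses its own best constant $a$.

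**Example 6.3 (Non-convex windows).** Let $K$ be a bounded domain of volume one with Lipschitz boundary, and define $N_K$ and $R(K)$ as before. We use the convexification of Zhang (1999). By Minkowski's existence theorem, some symmetric convex body $\check K$ has as its surface area measure the symmetrized surface area measure of $K$. If $h_{\check K}$ is its support function, Wulff's inequality gives

$$d\,|\check K|=\int_{\partial K}h_{\check K}(\nu)\ge d\,|\check K|^{1/d}.$$

So $|\check K|\ge1$ for $d\ge2$. The dilate of $\check K$ with volume one has norm $|\check K|^{1/d-1}N_K\le N_K$, and hence risk at most $R(K)$. Theorem 4.1 and the bound $1/2$ therefore remain true without convexity.
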